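# Eureka Without Cones: A Short Accuracy Proof for the kNN Differential Privacy Estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Eureka estimator of Lu, Magdon-Ismail, Wei and Zikas measures the differential privacy (DP) of a black-box mechanism by training and testing a k-nearest-neighbor (kNN) classifier. Its accuracy theorem rests on the exponential convergence theorem for kNN, whose standard proof uses Stone's consistency theorem and a covering of space by cones.**

**We give a short proof that uses none of these results. It needs only McDiarmid's inequality and Lebesgue's differentiation theorem. The main idea is to measure the scale at a point by the smallest heavy ball that *contains* the point, rather than the smallest one centered there. The estimator and hypotheses are unchanged, and the dimension-dependent constant in the bound disappears. Like the original proof, ours gives the stated bound above a sample-size threshold that depends on the mechanism and the target accuracy. We show that the bound is false without this threshold.**

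## I. Introduction

A privacy estimator runs a mechanism on neighboring databases and reports how distinguishable the outputs are. Given $\varepsilon$, it approximates the least $\delta$ for which the mechanism is $(\varepsilon,\delta)$-DP. Lu et al. [1] cast this task as binary classification, and solve it relative to a set $\mathcal T$ of at most $t$ databases from the input space $\mathcal X$.

Their main result [1, Theorem 6] concerns mechanisms whose outputs have densities on $\mathbb R^d$. It states that, with $n$ samples per neighboring pair and probability at least $1-\beta$, the kNN-based estimator has error at most

$$\alpha=O\Big(c_d\sqrt{\ln(t\ln|\mathcal X|/\beta)/n}\Big).\tag{1}$$

Here $c_d$ is the number of cones of angle $\pi/6$ needed to cover $\mathbb R^d$, which is exponential in $d$. The $O(\cdot)$ hides a factor $e^\varepsilon$.

The proof of (1) assumes that $n$ exceeds a threshold depending on $\alpha$ and on the output distributions [1, Theorem 2 and Appendix D], although the statement of Theorem 6 does not repeat this. Most of the work is delegated to the kNN convergence theorem [2, Theorem 11.1], so a simpler proof has to simplify that part too.

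### A. Our Contributions

We prove the accuracy theorem, including everything it needs about kNN, in Section V. Two observations keep the argument short.

*a) Uncentered balls:* Concentration requires that no training point affect many queries. The classical proof gives each query a centered ball of prescribed mass, and then uses cones to bound how much these balls overlap. We choose a slightly smaller radius, for which the overlap bound follows from the definition and has constant $1$.

*b) Counting votes:* Any ball centered at the query either contains all $k$ neighbors or contains no other training point. In both cases a wrong vote forces a label count in that ball away from its ideal value. We can therefore bound the excess risk directly, without analyzing the kNN regression estimate.

The outcome (Theorem 3) holds for every $n$ and $\beta$. With $m$ neighboring pairs, the error is at most

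$$b_n+10e^\varepsilon\sqrt{\ln(3m/\beta)/n}$$

with probability at least $1-\beta$, where $b_n\to0$ does not depend on $\beta$. Above the threshold this gives (1) with $c_d$ replaced by $1$. The dimension can still affect $b_n$, and hence the threshold. Proposition 1 shows that no proof can dispense with the threshold.

## II. Related Work

We group earlier work by method. Table I compares the analyses of kNN.

**Covering methods.** The convergence theorem used in [1] is due to Devroye and Györfi [3] and Zhao [4]. Its textbook proof [2, Chapter 11] has five steps:

1. Bound the excess risk by the $L_1$ error of the kNN regression estimate.
2. Compare that estimate with one built on deterministic balls of prescribed mass.
3. Obtain convergence in mean from Stone's theorem [5].
4. Bound the overlap of the balls by a cone covering.
5. Apply McDiarmid's inequality to two error terms.

Kumari and Pestov [6] extend this scheme to metric spaces using Nagata dimension. The recent treatment by Györfi, Pestov, Walk and Weiss [7] also derives the Euclidean overlap bound from cones.

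From this line of work we take the use of deterministic balls with McDiarmid's inequality, and the nested-union step in Claim 1(a). Our radius is modeled on the uncentered Hardy–Littlewood maximal function, and its symmetry recalls mutual nearest-neighbor graphs (see, e.g., [8]). We know of no earlier use of it for this purpose.

**Differentiation methods.** Differentiation of measures has long been used to prove consistency of local averages, for instance by Devroye [9]. Chaudhuri and Dasgupta [10] combine it with a pointwise analysis of the vote, and need no cones. However, their general bound [10, Theorem 1] requires a failure probability above $2e^{-k/4}$. For $k=\sqrt n$ this does not give (1), which at fixed $\alpha$ asks for failure probability $e^{-\Omega(n)}$.

| | Overlap bound | Source of consistency | Failure probability at fixed $\alpha,\varepsilon$ |
|---|---|---|---|
| Lu et al. [1], via [2] | Cone covering | Stone's theorem | $e^{-\Omega(n\alpha^2/c_d^2)}$ |
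| Chaudhuri–Dasgupta [10] | Not used | Differentiation | $e^{-\Omega(k)}$ |
| This paper | From the definition | Differentiation | $e^{-\Omega(n\alpha^2)}$ |

TABLE I: Three analyses of the kNN classifier.

**Privacy estimation and its limits.** The estimator and its connection to the Bayes risk are from [1]. We rederive the connection from the standard integral formula for $\delta$ (see [11]). The $f$-DP auditor of Askin et al. [12] extends the construction and cites the same kNN theorem. Antos, Devroye and Györfi [13] show that the Bayes risk cannot be estimated at a universal rate, and Gorla et al. [14] prove impossibility results for black-box privacy estimation. Proposition 1 is an explicit example in the same spirit.

## III. Preliminaries

We recall the quantity being estimated, the estimator, and the two textbook theorems we use.

### A. Relative Differential Privacy

Fix $\varepsilon\ge0$ and a mechanism $\mathcal M$ such that $\mathcal M(D)$ has a density $p_D$ on $\mathbb R^d$ for each $D\in\mathcal X$. Write $u_+=\max(u,0)$.

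**Definition 1 (Optimal $\delta$ [1]).** *For neighboring databases $D,D'$, let*

$$\delta_{D,D'}=\sup_{\mathcal S}\big(\Pr[\mathcal M(D)\in\mathcal S]-e^\varepsilon\Pr[\mathcal M(D')\in\mathcal S]\big).$$

*Let $\delta_{\mathcal T}$ be the maximum of $\delta_{D,D'}$ over neighboring pairs with $D\in\mathcal T$.*

The supremum is attained at $\mathcal S=\{p_D>e^\varepsilon p_{D'}\}$, so

$$\delta_{D,D'}=\int(p_D-e^\varepsilon p_{D'})_+=1-\int\min(p_D,e^\varepsilon p_{D'}).\tag{2}$$

Let $m\ge1$ be the number of pairs in the maximum. Lu et al. take $m\le t\ln|\mathcal X|$. Our bounds need only that $m$ is finite, so they apply to any convention for neighbors.

### B. The Classifier and the Estimator

A pair $(D,D')$ defines a distribution $\mathcal P$ on labeled observations $(X,Y)$. The label $Y$ is a fair bit. If $Y=1$, then $X$ is drawn from $\mathcal M(D')$. If $Y=0$, then $X$ is drawn from $\mathcal M(D)$ with probability $e^{-\varepsilon}$, and is otherwise a null symbol $\perp$. As in [1], $\perp$ lies at infinite distance from $\mathbb R^d$.

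The *risk* of a classifier $h$ is $R(h)=\Pr[h(X)\ne Y]$. The kNN classifier returns a majority label among the $k$ training points closest to the query. Ties in distance or in the vote may be broken by any fixed measurable rule.

Throughout, $n=2N$, and $k=k(n)$ satisfies $1\le k\le N$, $k\to\infty$ and $k/N\to0$. This includes the square-root choice of [1].

> **Input:** Black-box access to $\mathcal M$, the set $\mathcal T$, and parameters $\varepsilon$, $n=2N$.
>
> 1. For every neighboring pair $(D,D')$ with $D\in\mathcal T$:
>    - Train the kNN classifier $h$ on $N$ independent draws from $\mathcal P$.
>    - Let $r$ be its error rate on $N$ fresh draws.
>    - Set $\delta'_{D,D'}=(1-2e^\varepsilon r)_+$.
> 2. **Output** $\delta'_{\mathcal T}=\max\delta'_{D,D'}$.

Fig. 1: The estimator of [1, Figs. 1 and 2], instantiated with kNN.

### C. Two Standard Tools

**Theorem 1 (McDiarmid's inequality [15]).** *Let $F$ be a function of $N$ independent random variables. If changing any one variable changes $F$ by at most $c$, then for all $u>0$,*

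$$\Pr[F-\mathbb EF>u]\le e^{-2u^2/(Nc^2)}.$$

**Theorem 2 (Lebesgue differentiation [16, Chapter 3, Theorem 1.3]).** *Let $g$ be integrable on $\mathbb R^d$. For almost every $x$, we have $\frac1{\operatorname{vol}B}\int_B g\to g(x)$ as $\operatorname{vol}B\to0$, where $B$ ranges over the balls containing $x$.*

## IV. The Sample-Size Threshold: Motivation and Definition

One might read (1) as promising error $O(n^{-1/2})$ at a fixed confidence level. That reading is false, even if the hidden constant may depend on the mechanism.

**Proposition 1 (Proof in Appendix A).** *Let $d=1$, $\varepsilon=0$, $m=1$ and $k=\Theta(\sqrt n)$. There are a mechanism with polynomial densities on $[-1,1]$ and a constant $c>0$ such that, for all large $n$,*

$$\Pr\big[\delta_{\mathcal T}-\delta'_{\mathcal T}\ge cn^{-1/3}\big]\ge0.09.$$

The convergence theorem invoked in [1] fixes the accuracy first, and then takes $n$ large. Written with these quantifiers, the guarantee of [1, Theorem 6] is the following.

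**Definition 2 (The Eureka guarantee).** *The estimator satisfies (1) with constant $C=C(\varepsilon)$ if, for every $\mathcal M$, $\mathcal T$ and $\alpha>0$, there is an $n_0$ with the following property. Whenever $n\ge n_0$, $\beta\in(0,1)$ and*

$$\alpha\ge Cc_d\sqrt{\ln(t\ln|\mathcal X|/\beta)/n},$$

*we have $|\delta'_{\mathcal T}-\delta_{\mathcal T}|\le\alpha$ with probability at least $1-\beta$.*

## V. Accuracy of the (Relative) DP Estimator

We analyze one pair of databases in Section V-A, and pass to the set $\mathcal T$ in Section V-B.

### A. Estimating $\delta$ for One Pair

**Lemma 1.** *For each pair $(D,D')$ there is a deterministic sequence $b_n\to0$ such that, for all $n$ and all $s>0$, with probability at least $1-3e^{-ns^2}$,*

$$|\delta'_{D,D'}-\delta_{D,D'}|\le b_n+10e^\varepsilon s.$$

*Proof.* On $\mathbb R^d$, observations with labels $0$ and $1$ have densities $f_0=e^{-\varepsilon}p_D/2$ and $f_1=p_{D'}/2$. Put $f=f_0+f_1$, and $\eta_y=f_y/f$ where $f>0$. Let $\mu_y$ and $\mu$ be the measures with densities $f_y$ and $f$. The remaining mass $w=(1-e^{-\varepsilon})/2$ sits at $\perp$ and has label $0$.

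With $R^*=\int\min(f_0,f_1)$, equation (2) reads

$$\delta_{D,D'}=1-2e^\varepsilon R^*.\tag{3}$$

Since $R(h)=w\,h(\perp)+\int f_{1-h(x)}(x)\,dx$, we also have

$$R(h)-R^*=w\,h(\perp)+\int\big(\eta_{1-h(x)}(x)-\eta_{h(x)}(x)\big)_+\,d\mu(x)\ \ge\ 0.\tag{4}$$

Let $\tau=k/N$. Call an open ball *heavy* if its $\mu$-mass exceeds $\tau$, and define

$$\rho(x)=\inf\{\operatorname{radius}(B):B\text{ heavy},\ x\in B\},\qquad B_x=\{z\in\mathbb R^d:\|z-x\|<\rho(x)\},$$

with $\inf\emptyset=\infty$. We have $\rho>0$ because $f$ is integrable. The function $\rho$ is measurable because each set $\{\rho<\ell\}$ is a union of open balls.

**Claim 1.**

*(a) We have $\mu(B_x)\le\tau$ for every $x$, and $\mu\{x:z\in B_x\}\le\tau$ for every $z$.*

*(b) For $\mu$-almost every $x$ and both labels $y$, we have $\mu_y(B_x)/\tau\to\eta_y(x)$ as $\tau\to0$.*

*Proof of Claim 1.* (a) Let $L_u$ be the union of the non-heavy open balls centered at $u$. These balls are nested, so $\mu(L_u)\le\tau$. Suppose $z\in B_x$, and choose $\ell$ with $\|x-z\|<\ell<\rho(x)$. The balls of radius $\ell$ around $x$ and around $z$ both contain $x$, so neither is heavy. Hence $z\in L_x$ and $x\in L_z$. Thus $B_x\subseteq L_x$ and $\{x:z\in B_x\}\subseteq L_z$.

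(b) Fix $x$ with $f(x)>0$ at which Theorem 2 holds for $f_0$ and $f_1$. Every ball around $x$ has positive mass, so $\rho(x)\to0$ as $\tau\to0$. Choose a heavy ball $B'\ni x$ with radius between $\rho(x)$ and $(1+\tau)\rho(x)$. Then

$$\frac{\mu(B_x)}{\operatorname{vol}B_x}\le\frac{\tau}{\operatorname{vol}B_x}\le(1+\tau)^d\,\frac{\mu(B')}{\operatorname{vol}B'}.$$

Both outer terms tend to $f(x)$, so the middle one does too. Also $\mu_y(B_x)/\operatorname{vol}B_x\to f_y(x)$. Dividing gives the claim. □

Let $K_y(x)$ count the training points in $B_x$ with label $y$, and let $K_\perp$ count those equal to $\perp$. Define

$$G(x)=\max_{y\in\{0,1\}}\Big|\frac{K_y(x)}k-\eta_y(x)\Big|,\qquad F=2\int G\,d\mu+\Big|\frac{K_\perp}N-w\Big|+\tau.$$

**Claim 2.** *For every training sample, the kNN classifier satisfies $R(h)-R^*\le F$.*

*Proof of Claim 2.* Let $x\in\mathbb R^d$ with $f(x)>0$, and let $y=h(x)$. If all $k$ neighbors of $x$ lie in $B_x$, then $K_y(x)\ge k/2$. Otherwise some neighbor lies outside $B_x$. Every training point in $B_x$ is then a neighbor, so $K_{1-y}(x)\le k/2$. In either case,

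$$G(x)\ \ge\ \tfrac12-\eta_y(x)\ =\ \eta_{1-y}(x)-\tfrac12.$$

Hence the integrand in (4) is at most $2G(x)$.

If $h(\perp)=1$, then $K_\perp<k$, because every copy of $\perp$ has label $0$. Therefore $w\,h(\perp)\le|K_\perp/N-w|+\tau$. □

**Claim 3.** *Changing one training point changes $F$ by at most $4/N$. Moreover, $\mathbb EF\to0$.*

*Proof of Claim 3.* Adding or removing a point $z\in\mathbb R^d$ in the counts changes $G(x)$ by at most $1/k$, and only when $z\in B_x$. By Claim 1(a), this changes $F$ by at most $2\tau/k=2/N$. Adding or removing a copy of $\perp$ changes $F$ by at most $1/N$. A replacement consists of one removal and one addition.

The count $K_y(x)$ is binomial with mean $N\mu_y(B_x)\le k$, so its variance is at most $k$. Consequently,

$$\mathbb E\,G(x)\le\frac2{\sqrt k}+\sum_{y\in\{0,1\}}\Big|\frac{\mu_y(B_x)}\tau-\eta_y(x)\Big|.$$

By Claim 1, the right side is at most $4$ and tends to $0$ for $\mu$-almost every $x$. Dominated convergence gives $\mathbb E\int G\,d\mu\to0$. The rest of $F$ has expectation at most $N^{-1/2}+\tau\to0$. □

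To finish, apply Theorem 1 to $F$ with $c=4/N$. Apply it also to $r$ and $-r$ with $c=1/N$, conditionally on the training sample. Since $n=2N$,

$$\Pr[F>\mathbb EF+4s]\le e^{-ns^2},\qquad\Pr[|r-R(h)|>s]\le2e^{-ns^2}.$$

Outside these events, (4) and Claim 2 give $|r-R^*|\le\mathbb EF+5s$. The map $u\mapsto(1-2e^\varepsilon u)_+$ is $2e^\varepsilon$-Lipschitz. It sends $r$ to $\delta'_{D,D'}$ and, by (3), sends $R^*$ to $\delta_{D,D'}$. The lemma follows with $b_n=2e^\varepsilon\,\mathbb EF$. □

### B. Estimating Relative DP

A union bound now gives the main theorem.

**Theorem 3 (Accuracy of the kNN relative DP estimator).** *Let $\mathcal M$ be any mechanism whose outputs have densities on $\mathbb R^d$, and let $\mathcal T$ have $m$ neighboring pairs. There is a deterministic sequence $b_n\to0$ such that, for all $n$ and all $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$|\delta'_{\mathcal T}-\delta_{\mathcal T}|\le b_n+10e^\varepsilon\sqrt{\ln(3m/\beta)/n}.\tag{5}$$

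*Consequently, for every $\alpha>0$ there is an $n_0$ such that, for all $n\ge n_0$,*

$$\Pr\big[|\delta'_{\mathcal T}-\delta_{\mathcal T}|>\alpha\big]\le\exp\Big(-\frac{n\alpha^2}{121e^{2\varepsilon}}\Big).\tag{6}$$

*In particular, the guarantee of [1, Theorem 6] (Definition 2) holds with $C=11e^\varepsilon$, even when $c_d$ and $t\ln|\mathcal X|$ are both replaced by $1$.*

*Proof.* Apply Lemma 1 to each pair with $s=\sqrt{\ln(3m/\beta)/n}$, and let $b_n$ be the maximum of the $m$ resulting sequences. Each pair fails with probability at most $\beta/m$. Since

$$|\delta'_{\mathcal T}-\delta_{\mathcal T}|\le\max_{(D,D')}|\delta'_{D,D'}-\delta_{D,D'}|,$$

we obtain (5).

Given $\alpha$, choose $n_0$ so that $b_n+10e^\varepsilon\sqrt{\ln(3m)/n}\le\alpha/11$ for all $n\ge n_0$. Let $\beta$ be the right side of (6), so that $10e^\varepsilon\sqrt{\ln(1/\beta)/n}=10\alpha/11$. By $\sqrt{u+v}\le\sqrt u+\sqrt v$, the right side of (5) is at most $\alpha$. This proves (6).

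Finally, for any $\beta$ with $\alpha\ge11e^\varepsilon\sqrt{\ln(1/\beta)/n}$, the right side of (6) is at most $\beta$. This gives the last assertion. □

## Appendix A: Proof That the Threshold Is Necessary

This appendix is not used in Section V. The example exploits the fact that kNN errs with constant probability where $\eta_1$ stays within $O(k^{-1/2})$ of $1/2$. The same fact drives the lower bound in [10].

*Proof of Proposition 1.* On $[-1,1]$, let

$$p_D(x)=\frac{1-x^3}2,\qquad p_{D'}(x)=\frac{1+x^3}2.$$

Since $\varepsilon=0$, the observation $X$ is uniform on $[-1,1]$, and $\eta_1(x)=(1+x^3)/2$. Equations (2) and (3) give $\delta_{\mathcal T}=1-2R^*=1/4$.

Put $a=k^{-1/6}/3$ and $I=[a,2a]$. The number of training points in $I$ is binomial with mean $Na/2$, and $Na/k\to\infty$. So with probability tending to $1$, the interval $I$ contains at least $k$ training points. On this event, the $k$ neighbors of each $x\in I$ lie in $[0,3a]$, where $\eta_1\le(1+k^{-1/2})/2$.

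Given the training positions, the labels are independent. For each fixed $x$, distance ties have probability zero. Hence, uniformly over $x\in I$,

$$\Pr[h(x)=0]\ge(1-o(1))\,\Pr\Big[\operatorname{Bin}\Big(k,\frac{1+k^{-1/2}}2\Big)<\frac k2\Big].$$

By the central limit theorem, the right side tends to $\Pr[\mathcal N(0,1)<-1]>0.158$.

Let $U\in[0,1]$ be the fraction of $I$ on which $h=0$. For large $n$ we have $\mathbb EU\ge0.15$, and therefore $\Pr[U\ge0.05]\ge0.1$. On $I$ we have $f_1-f_0\ge a^3/2$. So when $U\ge0.05$, equation (4) gives

$$R(h)-R^*\ge\frac a{20}\cdot\frac{a^3}2=\frac{a^4}{40}.$$

Since $a^4=\Theta(n^{-1/3})$, Theorem 1 gives

$$\Pr[r<R(h)-a^4/80]\le e^{-na^8/6400}\to0.$$

Thus, for large $n$, we have $r\ge R^*+a^4/80$ with probability at least $0.09$. In that case

$$\delta'_{\mathcal T}=(1-2r)_+\le\frac14-\frac{a^4}{40}=\delta_{\mathcal T}-\Theta(n^{-1/3}).\qquad\square$$
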